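# Exact step-size and relaxation conditions for a parallel method for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex feasibility problem (CFP) whose $r$ sets are solution sets of generalized variational inequalities in a real Hilbert space, together with the iteration of Yu and Liang

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}P_C(\tau_mB_mx_n-\lambda_mA_mx_n),$$

where $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their hypotheses make each $\tau_mB_m-\lambda_mA_m$ nonexpansive. We allow it to be a strict pseudocontraction with constant $k_m\in[0,1)$, and put $\ell_m=1/(1-k_m)$. For constant $\gamma$ and constant positive weights $\delta_m$ of sum one, we prove that the iteration converges strongly to the common solution nearest to $u$, for every consistent problem of this kind, if and only if

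$$\gamma\sum_m\delta_m\ell_m<1\qquad\text{and}\qquad\sum_m\delta_m(2-\ell_m)t_m^2\ge0\ \text{ whenever }\sum_m\delta_mt_m=0.$$

Sufficiency extends to proximal mappings, to $\gamma_n$ varying in a compact part of the admissible interval and, when the quadratic form is definite, to convergent weights. For $r=1$ the second condition is empty, so only the relaxation has to be restricted.

**AMS Subject Classification:** 47H05; 47H09; 47J25.

**Keywords:** strict pseudocontraction, cocoercive mapping, variational inequality, forward–backward method, step size

## 1. Introduction and Preliminaries

A convex feasibility problem (CFP) asks for a common point of closed convex sets $C_1,\dots,C_r$; see [1] for its use in image recovery. When each $C_m$ is the solution set of a variational inequality, the projection onto it is usually unavailable. One can instead take a projected step for each inequality and average the results. This paper determines how long those steps may be and how much the average must be damped.

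Below, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We use three classes of mappings from $C$ to $H$, the inequalities being required for all $x,y\in C$.

(a) $A$ is *$\kappa$-cocoercive*, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2.$$

(b) $A$ is *relaxed $(\eta,\rho)$-cocoercive*, where $\eta,\rho>0$, if
$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2.$$

(c) $S$ is a *$k$-strict pseudocontraction* [2], where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2.$$

The case $k=0$ of (c) is nonexpansiveness. With $G=I-S$ and $\ell=1/(1-k)$, property (c) is equivalent to

$$2\langle Gx-Gy,x-y\rangle\ge\ell^{-1}\|Gx-Gy\|^2,\tag{1.1}$$

and also to nonexpansiveness of $I-G/\ell$.

Let $A,B:C\to H$ and $\tau,\lambda>0$. Let $\varphi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $\operatorname{dom}\varphi\subset C$. We consider the problem of finding $x\in C$ with

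$$\langle x-\tau Bx+\lambda Ax,v-x\rangle+\varphi(v)\ge\varphi(x),\qquad\forall v\in C.\tag{1.2}$$

Recall that $y=\operatorname{prox}_\varphi w$ means $w-y\in\partial\varphi(y)$, and that $\operatorname{prox}_\varphi$ is firmly nonexpansive [3]. The solutions of (1.2) are therefore the fixed points of $\operatorname{prox}_\varphi(\tau B-\lambda A)$.

If $\varphi$ is the indicator function $\iota_C$, then $\operatorname{prox}_\varphi=P_C$ and (1.2) is the generalized variational inequality of [4], with solution set $GVI(C,B,A)$. If moreover $B=I$ and $\tau=1$, it is the classical variational inequality, with solution set $VI(C,A)$. In that case, for $\kappa$-cocoercive $A$, inequality (1.1) holds with $\ell=\max\{1,\lambda/(2\kappa)\}$. Thus $\ell$ measures the step size.

Iiduka and Takahashi [5] applied Halpern's anchored iteration [6] to the classical problem, with steps below $2\kappa$. For several generalized inequalities, Yu and Liang [4] obtained the following result. (Their symbol $\widehat\lambda_m$ stands for $\tau_m$.)

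**Theorem YL.** *For $1\le m\le r$, let $A_m$ be relaxed $(\eta_m,\rho_m)$-cocoercive and $\mu_m$-Lipschitz, and let $B_m$ be relaxed $(\widehat\eta_m,\widehat\rho_m)$-cocoercive and $\widehat\mu_m$-Lipschitz. Suppose that $F=\bigcap_mGVI(C,B_m,A_m)\ne\emptyset$ and*

$$\sqrt{1-2\lambda_m\rho_m+\lambda_m^2\mu_m^2+2\lambda_m\eta_m\mu_m^2}+\sqrt{1-2\tau_m\widehat\rho_m+\tau_m^2\widehat\mu_m^2+2\tau_m\widehat\eta_m\widehat\mu_m^2}\le1.\tag{1.3}$$

*Let the positive parameters satisfy $\alpha_n+\beta_n+\gamma_n=\sum_m\delta_{(m,n)}=1$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\delta_{(m,n)}\to\delta_m>0$. Then, for $u,x_1\in C$, the iteration displayed in the abstract converges strongly to $P_Fu$.*

The role of (1.3) is to make $\tau_mB_m-\lambda_mA_m$ nonexpansive [4, (2.1)–(2.3)]. So Theorem YL belongs to the case $\ell_m=1$.

It was found later that damping permits steps up to twice as long. The next statement comes from the work of Latafat and Patrinos [7] and Giselsson [8]; see [9,10] for the corresponding composition rules.

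**Theorem LPG.** *Let $A:H\to H$ be $\kappa$-cocoercive, let $J:H\to H$ be firmly nonexpansive, and let $0<\lambda<4\kappa$ and $0<\gamma<2-\lambda/(2\kappa)$. Then $(1-\gamma)I+\gamma J(I-\lambda A)$ is averaged. Its iterates converge weakly whenever it has a fixed point.*

Combining this with the rule for convex combinations in [10] and with Halpern's method for averaged mappings [11], one covers constant parameters in the range

$$\ell_m<2\ \text{ for all }m,\qquad\gamma\sum_m\frac{\delta_m}{2-\ell_m}<1.\tag{1.4}$$

This is the largest range for the present class that we know how to obtain from the literature. Longer steps have been treated under additional structure. For a single gradient one can use descent of the objective function. For a single smooth mapping with positive definite Jacobian, Fukushima [12] showed that the projected step is a descent direction of a gap function.

We replace (1.4) by necessary and sufficient conditions (Theorems 2.1 and 2.2). The coefficient $1/(2-\ell_m)$ becomes $\ell_m$, which is strictly smaller for $1<\ell_m<2$, and the barrier $\ell_m<2$ becomes a condition on a quadratic form. For $\kappa$-cocoercive mappings with a common step $\lambda\ge2\kappa$ and constant parameters, the comparison is as follows.

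| | step | relaxation |
|---|---|---|
| range (1.4) | $\lambda<4\kappa$ | $\gamma<2-\lambda/(2\kappa)$ |
| exact range, $r\ge2$ | $\lambda\le4\kappa$ | $\gamma<2\kappa/\lambda$ |
| exact range, $r=1$ | unrestricted | $\gamma<2\kappa/\lambda$ |

In the new range a damped step can increase the distance to a solution. We therefore introduce a running average of each projected step, and apply one quadratic identity twice, to the iterates and to their increments. The use of such averages is suggested by the multipliers of Zames and Falb [13], which were applied to optimization algorithms in [14]. The Bregman term in our Lyapunov function is related to the gap function of [12].

Four lemmas are needed. The first two are known.

**Lemma 1.1** [15]. *Suppose that $V_n\ge0$ and $V_{n+1}\le(1-\sigma_n)V_n+\sigma_n\xi_n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=\infty$ and $\limsup\xi_n\le0$. Then $V_n\to0$.*

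**Lemma 1.2** (Opial; see [3]). *Let $\emptyset\ne F\subset H$. If $\|x_n-p\|$ converges for every $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

For numbers $\ell_m\ge1$ and positive weights $\delta_m$ of sum one, put

$$L=\sum_m\delta_m\ell_m,\qquad q(t)=\sum_m\delta_m(2-\ell_m)t_m^2,\qquad E=\Big\{t\in\mathbb R^r:\sum_m\delta_mt_m=0\Big\}.\tag{1.5}$$

**Lemma 1.3.** *The form $q$ is nonnegative on $E$ if and only if one of the following holds:*

(i) *$\ell_m\le2$ for all $m$;*

(ii) *one $\ell_j$ exceeds $2$, all the others are below $2$, and $\sum_m\delta_m/(2-\ell_m)\le0$.*

*It is positive definite on $E$ if $r=1$, if all $\ell_m<2$, or if (ii) holds with strict inequality.*

**Proof.** For $r=1$ we have $E=\{0\}$, and the assertions about the case $\max_m\ell_m\le2$ are clear. Let $r\ge2$ and $\ell_j>2$. If $\ell_i\ge2$ for some $i\ne j$, then $q$ is negative at any nonzero $t\in E$ supported on $\{i,j\}$. Otherwise put $\Sigma=\sum_{m\ne j}\delta_m/(2-\ell_m)$. By the Cauchy–Schwarz inequality, the minimum of $q$ over $t\in E$ with $t_j=1$ is $\delta_j(2-\ell_j)+\delta_j^2/\Sigma$. This has the sign of $\delta_j/(\ell_j-2)-\Sigma$. Finally, $q(t)>0$ when $t_j=0$ and $t\neq0$. ∎

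For $z=(x,v_1,\dots,v_r)\in H^{r+1}$, write $w_m=v_m-x$ and define the nonnegative quadratic form

$$Q(z)=L\|x\|^2+\sum_m\delta_m(\ell_m-1)\|w_m\|^2+\Big\|\sum_m\delta_m(\ell_m-1)w_m\Big\|^2.$$

Given further vectors $y_m,g_m\in H$, put

$$d_m=y_m-x,\qquad s=\frac1L\sum_m\delta_md_m,\qquad\nu_m=x-g_m-y_m,\qquad c_m=2\langle g_m,x\rangle-\frac{\|g_m\|^2}{\ell_m}.$$

Define $\hat z=(\hat x,\hat v_1,\dots,\hat v_r)$ by

$$\hat x=x+s,\qquad\hat v_m=v_m+\frac{y_m-v_m}{\ell_m}.$$

With $\hat w_m=\hat v_m-\hat x$ and $\bar w=\sum_m\delta_m\hat w_m$, set

$$\begin{aligned}W={}&\sum_m\delta_m\ell_m\Big\|\frac{g_m}{\ell_m}+s+\hat w_m\Big\|^2+\sum_m\delta_m(\ell_m-1)\|\hat w_m-w_m\|^2\\&+\sum_m\delta_m(2-\ell_m)\|\hat w_m-\bar w\|^2+(1+L)\|\bar w\|^2.\end{aligned}\tag{1.6}$$

**Lemma 1.4.** *For all $z,y_m,g_m$ and all $\theta\in[0,1]$,*

$$Q(z+\theta(\hat z-z))=Q(z)-\theta\Big[\sum_m\delta_m\big(2\langle\nu_m,\hat v_m\rangle+c_m\big)+W\Big]-\theta(1-\theta)Q(\hat z-z).\tag{1.7}$$

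*If $q\ge0$ on $E$, each of the four terms of $W$ is nonnegative.*

**Proof.** Since $Q$ is quadratic, it suffices to treat $\theta=1$. The definitions give

$$d_m=\ell_ms+\hat w_m+(\ell_m-1)(\hat w_m-w_m).\tag{1.8}$$

Let $U=\sum_m\delta_m(\ell_m-1)w_m$ and $\hat U=\sum_m\delta_m(\ell_m-1)\hat w_m$. Averaging (1.8) shows that $U=\hat U+\bar w$.

We have $\nu_m=-g_m-d_m$ and $\hat v_m=x+s+\hat w_m$. Using these relations and then (1.8), we obtain

$$\begin{aligned}&2\langle\nu_m,\hat v_m\rangle+c_m+\ell_m\|g_m/\ell_m+s+\hat w_m\|^2\\&\qquad=-2\langle d_m,\hat x+\hat w_m\rangle+\ell_m\|s+\hat w_m\|^2\\&\qquad=-2\langle d_m,\hat x\rangle+\ell_m\|s\|^2-\ell_m\|\hat w_m\|^2+2(\ell_m-1)\langle w_m,\hat w_m\rangle.\end{aligned}$$

Add $(\ell_m-1)\|\hat w_m-w_m\|^2$ and average over $m$. The result is

$$L(\|x\|^2-\|\hat x\|^2)+\sum_m\delta_m(\ell_m-1)(\|w_m\|^2-\|\hat w_m\|^2)-\sum_m\delta_m(2-\ell_m)\|\hat w_m\|^2.$$

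Since $\sum_m\delta_m(2-\ell_m)\hat w_m=\bar w-\hat U$, the last two terms of (1.6) add up to

$$\sum_m\delta_m(2-\ell_m)\|\hat w_m\|^2+2\langle\hat U,\bar w\rangle+\|\bar w\|^2=\sum_m\delta_m(2-\ell_m)\|\hat w_m\|^2+\|U\|^2-\|\hat U\|^2.$$

The sum of the last two displays is $Q(z)-Q(\hat z)$, which proves (1.7). For the final assertion, apply $q\ge0$ to each coordinate of $(\hat w_m-\bar w)_m$ in an orthonormal basis. ∎

## 2. Main results

**Theorem 2.1.** *For $1\le m\le r$, let $A_m,B_m:C\to H$ and $\tau_m,\lambda_m>0$ be such that $S_m=\tau_mB_m-\lambda_mA_m$ is a $k_m$-strict pseudocontraction, and put $\ell_m=1/(1-k_m)$. Let $\varphi_m$ be proper, convex and lower semicontinuous on $H$, with domain in $C$. Assume that the set $F$ of common solutions of the corresponding problems (1.2) is nonempty. For $u,x_1\in C$, let*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_{m=1}^r\delta_{(m,n)}\operatorname{prox}_{\varphi_m}(\tau_mB_mx_n-\lambda_mA_mx_n),\tag{$\Upsilon$}$$

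*where the parameters are positive and, in the notation (1.5), satisfy:*

(a) *$\alpha_n+\beta_n+\gamma_n=\sum_m\delta_{(m,n)}=1$;*

(b) *$0<\liminf\gamma_n\le\limsup\gamma_n<1/L$;*

(c) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(d) *$\delta_{(m,n)}\to\delta_m>0$ for each $m$;*

(e) *either $q$ is positive definite on $E$, or $q\ge0$ on $E$ and $\delta_{(m,n)}=\delta_m$ for all $m,n$.*

*Then $\{x_n\}$ converges strongly to $P_Fu$.*

Theorem YL is contained in the case $\varphi_m=\iota_C$, $k_m=0$, in which $L=1$ and $q$ is positive definite.

**Proof.** Put $G_m=I-S_m$ and $T_m=\operatorname{prox}_{\varphi_m}S_m$. These mappings are Lipschitz. The $m$th solution set is also the fixed point set of the nonexpansive mapping $\operatorname{prox}_{\varphi_m/\ell_m}(I-G_m/\ell_m)$, so $F$ is closed and convex.

Translate the space so that $P_Fu=0$. Then replace $G_m$ by $G_m-G_m0$ and $\varphi_m$ by $\varphi_m+\langle G_m0,\cdot\rangle-\varphi_m(0)$. This leaves $T_m=\operatorname{prox}_{\varphi_m}(I-G_m)$ unchanged. Hence we may assume that

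$$G_m0=0,\qquad\varphi_m\ge\varphi_m(0)=0.\tag{2.1}$$

After discarding finitely many indices, there is $\theta_0>0$ such that $\theta_n:=L\gamma_n\in[\theta_0,1-\theta_0]$ for all $n$. Put $\ell^*=\max_m\ell_m$ and $t_0=\theta_0/\ell^*$.

Call $z=(x,v_1,\dots,v_r)$ a *state* if $x\in C$ and $v_m\in\operatorname{dom}\varphi_m$. For a state we use the notation of Lemma 1.4 with $y_m=T_mx$ and $g_m=G_mx$. Then $\nu_m\in\partial\varphi_m(y_m)$. By (1.1) and (2.1), we have $c_m\ge0$ and

$$a_m:=\langle\nu_m,y_m\rangle\ge\varphi_m(y_m)\ge0,\qquad b_m:=\varphi_m(v_m)-\varphi_m(y_m)-\langle\nu_m,v_m-y_m\rangle\ge0.$$

Put $b=2\sum_m\delta_mk_mb_m/\ell_m$.

For $\theta\in[\theta_0,1-\theta_0]$, the point $z^+=z+\theta(\hat z-z)$ is again a state, by convexity. A superscript $+$ marks the quantities attached to it. The letter $K$ denotes constants, not always the same, that are independent of the state, of $\theta$ and of $n$.

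*Step 1. We first prove the following estimate for the increments:*

$$Q(\hat z^+-z^+)+(1+t_0)b^+\le Q(\hat z-z)+b.\tag{2.2}$$

Apply Lemma 1.4 to the difference quotients

$$z'=\frac{z^+-z}\theta=\hat z-z,\qquad y_m'=\frac{y_m^+-y_m}\theta,\qquad g_m'=\frac{g_m^+-g_m}\theta.$$

The hat operation is linear in $(z,y_1,\dots,y_r)$, so $z'+\theta(\hat z'-z')=\hat z^+-z^+$. Also $c_m'\ge0$ by (1.1), $W'\ge0$ by (e), and

$$\nu_m'=\frac{\nu_m^+-\nu_m}\theta,\qquad\hat v_m'=\frac1{\ell_m}\Big(k_m(y_m-v_m)+\frac{y_m^+-y_m}\theta\Big).$$

Write $I_m=\langle\nu_m^+-\nu_m,y_m-v_m\rangle$ and $J_m=\langle\nu_m^+-\nu_m,y_m^+-y_m\rangle\ge0$. Then (1.7) gives

$$Q(\hat z^+-z^+)\le Q(\hat z-z)-2\sum_m\frac{\delta_m}{\ell_m}\Big(k_mI_m+\frac{J_m}\theta\Big).\tag{2.3}$$

Fix $m$ and let $t=\theta/\ell_m$, so that $v_m^+=(1-t)v_m+ty_m$. The convex function

$$\psi(v)=\varphi_m(v)-\varphi_m(y_m^+)-\langle\nu_m^+,v-y_m^+\rangle$$

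satisfies $\psi(v_m)=\psi(y_m)+b_m+I_m$. The subgradient inequality at $y_m$ gives $\psi(y_m)\le J_m$. Therefore

$$b_m^+=\psi(v_m^+)\le(1-t)(b_m+I_m)+J_m.$$

Since $k_m=1-1/\ell_m\le1-t$ and $t\ge t_0$, it follows that

$$k_mI_m+\frac{J_m}\theta\ge k_m\Big(I_m+\frac{J_m}{1-t}\Big)\ge k_m\Big(\frac{b_m^+}{1-t}-b_m\Big)\ge k_m\big((1+t_0)b_m^+-b_m\big).$$

Substitution in (2.3) proves (2.2).

*Step 2. Next we construct a Lyapunov function.* Since $\hat v_m=y_m+k_m(v_m-y_m)$,

$$\langle\nu_m,\hat v_m\rangle=a_m+k_m\big(\varphi_m(v_m)-\varphi_m(y_m)-b_m\big)\ge\frac{a_m}{\ell_m}-k_mb_m.$$

Apply Lemma 1.4 to the state itself. As $Q(\hat z-z)\ge\|s\|^2$, we get

$$Q(z^+)\le Q(z)-\theta\Big[\sum_m\delta_m\Big(\frac{2a_m}{\ell_m}+c_m\Big)+W\Big]-\theta(1-\theta)\|s\|^2+\ell^*b.\tag{2.4}$$

Define

$$V(z)=Q(z)+\frac{\ell^*+1}{t_0}\big[Q(\hat z-z)+(1+t_0)b\big],\qquad D=b+\|s\|^2+W+\sum_m(a_m+c_m).$$

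By (2.2), the bracket in $V$ decreases by at least $t_0b$ on passing from $z$ to $z^+$. Together with (2.4), this gives a constant $\varepsilon>0$, independent of $z$ and $\theta$, such that

$$V(z^+)\le V(z)-\varepsilon D.\tag{2.5}$$

*Step 3. We show that $D$ controls the residual*

$$R=\sum_m\big(\|d_m\|+\|g_m\|+k_m\|w_m\|\big).$$

By (1.6), the vectors $s$, $\bar w$, $g_m/\ell_m+\hat w_m$ and $k_m(\hat w_m-w_m)$ have norm at most $K\sqrt D$. In view of (1.8),

$$R\le K\big(\sqrt D+\max_m\|\hat w_m\|\big).$$

If $q$ is definite on $E$, the third term of $W$ also bounds $\|\hat w_m-\bar w\|^2$ up to a constant. Thus

$$R^2\le KD\qquad\text{if $q$ is positive definite on $E$.}\tag{2.6}$$

In either case of (e), the same bounds give $\|\sum_m\delta_mg_m/\ell_m\|\le K\sqrt D$. Since $c_m\ge0$,

$$\sum_m\delta_m\frac{\|g_m\|^2}{\ell_m^2}\le2\Big\langle\sum_m\delta_m\frac{g_m}{\ell_m},x\Big\rangle\le K\|x\|\sqrt D.$$

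As $\|\hat w_m\|\le\|g_m\|+K\sqrt D$, we conclude that

$$R^2\le K\big(D+\|x\|\sqrt D\big).\tag{2.7}$$

We record three further facts. The identity $a_m=-\langle g_m+d_m,x+d_m\rangle$ and the definition of $c_m$ yield

$$|\langle d_m,x\rangle|\le K(D+R^2).\tag{2.8}$$

Next, $V(z)-L\|x\|^2$ is a multiple of $b$ plus a fixed quadratic form in the $d_m$ and in those $w_m$ for which $k_m>0$. Hence, using (2.7),

$$L\|x\|^2\le V(z)\le L\|x\|^2+K(D+R^2)\le K(\|x\|^2+D).\tag{2.9}$$

Lastly, along any sequence of states,

$$x\rightharpoonup x^*\ \text{ and }\ D\to0\quad\Longrightarrow\quad x^*\in F.\tag{2.10}$$

Indeed, (2.7) gives $R\to0$, so $g_m\to0$, $\nu_m\to0$ and $y_m\rightharpoonup x^*$. From $\varphi_m(y_m)\le a_m\to0$ and weak lower semicontinuity, $x^*$ minimizes $\varphi_m$. Applying (1.1) to $x$ and $x^*$ and passing to the limit gives $G_mx^*=0$. Thus $T_mx^*=x^*$ for every $m$.

*Step 4. We now include the anchor and the variable weights.* Suppose that $\tilde x=x^++h\in C$, and let $\tilde z=(\tilde x,v_1^+,\dots,v_r^+)$. We claim that

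$$V(\tilde z)\le V(z^+)+2L\langle h,x\rangle+K\|h\|(R+\|h\|).\tag{2.11}$$

By Lipschitz continuity, $x^+-x$, $d_m^+$ and $k_mw_m^+$ have norm at most $KR$. On passing from $z^+$ to $\tilde z$, the vectors $d_m^+$ and $w_m^+$ change by at most $K\|h\|$. This accounts for $L\|x\|^2$ and for the quadratic form described before (2.9). For the remaining terms, those with $k_m>0$, the subgradient inequality at $y_m^+$ gives

$$\tilde b_m-b_m^+\le\langle\tilde\nu_m-\nu_m^+,\tilde y_m-v_m^+\rangle\le K\|h\|(R+\|h\|).$$

This proves (2.11).

Define states $z_n$ with first component $x_n$ as follows. Start with all $v_m=0$. Given $z_n$, form $z_n^+$ with $\theta=\theta_n$, and replace its first component by $x_{n+1}$ to get $z_{n+1}$. By ($\Upsilon$), the displacement in this replacement is

$$h_n=\alpha_n(u-x_n)+\gamma_n\sum_m(\delta_{(m,n)}-\delta_m)(T_mx_n-x_n).$$

Write $V_n,D_n,R_n$ for the values at $z_n$. Put $X_n=1+\|x_n\|$ and $\omega_n=\sum_m|\delta_{(m,n)}-\delta_m|$. From (2.5), (2.8) and (2.11),

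$$V_{n+1}\le V_n-\varepsilon D_n+2L\alpha_n\langle u-x_n,x_n\rangle+K\omega_n(D_n+R_n^2)+K\alpha_nX_nR_n+K\alpha_n^2X_n^2.$$

The term containing $\omega_n$ is at most $\varepsilon D_n/4$ for large $n$. In the first case of (e) this follows from (2.6) and (d); in the second, $\omega_n=0$. By (2.7) and Young's inequality,

$$K\alpha_nX_nR_n\le K\alpha_n\big(X_nD_n^{1/2}+X_n^{3/2}D_n^{1/4}\big)\le\frac\varepsilon4D_n+K\alpha_n^{4/3}X_n^2.$$

Since $L\ge1$, we obtain, for large $n$,

$$V_{n+1}\le V_n-\frac\varepsilon2D_n-\frac32\alpha_n\|x_n\|^2+2L\alpha_n\langle u,x_n\rangle+K\alpha_n^{4/3}.\tag{2.12}$$

*Step 5. Finally we prove that $x_n\to0$.* By (2.9), there is $\sigma\in(0,1)$ with $\sigma V_n\le\|x_n\|^2+D_n$. Once $\alpha_n\le\varepsilon/4$, inequality (2.12) gives

$$V_{n+1}\le(1-\sigma\alpha_n)V_n+\alpha_n\xi_n,\qquad\xi_n=2L\langle u,x_n\rangle-\frac12\|x_n\|^2-\frac{\varepsilon D_n}{4\alpha_n}+K\alpha_n^{1/3}.$$

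Suppose that $\xi_n$ stays above a positive number along a subsequence. Along it, $x_n$ is bounded and $D_n=O(\alpha_n)\to0$. By (2.10), a further subsequence converges weakly to some $x^*\in F$. Since $P_Fu=0$, we have $\langle u,x^*\rangle\le0$. The upper limit of $\xi_n$ along that subsequence is then nonpositive, a contradiction.

Hence $\limsup\xi_n\le0$. Lemma 1.1 gives $V_n\to0$, and (2.9) gives $x_n\to0$. ∎

For constant parameters, conditions (b) and (e) are exact, including their boundary cases.

**Theorem 2.2.** *Fix $k_1,\dots,k_r\in[0,1)$, positive weights $\delta_m$ of sum one, $\gamma\in(0,1)$, and a sequence $\alpha_n\in(0,1-\gamma)$ satisfying (c). Let $\gamma_n=\gamma$, $\beta_n=1-\alpha_n-\gamma$ and $\delta_{(m,n)}=\delta_m$. The following are equivalent.*

(i) *The sequence ($\Upsilon$) converges strongly to $P_Fu$ for all spaces, mappings, functions and points $u,x_1$ as in Theorem 2.1 with these constants $k_m$.*

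(ii) *$\gamma L<1$ and $q\ge0$ on $E$.*

*If (ii) fails, there is a counterexample in dimension at most $r$ with $\varphi_m=\iota_C$, $B_m=I$, $\tau_m=\lambda_m=1$, and with every $A_m$ affine and strongly monotone.*

**Proof.** Theorem 2.1 shows that (ii) implies (i).

Suppose that $\gamma L\ge1$. Take $H=C=\mathbb R$, $A_m=2\ell_mI$, $u=0$ and $x_1=1$. Then (1.1) holds, $F=\{0\}$, and $x_{n+1}=(1-\alpha_n-2\gamma L)x_n$. So $|x_n|\ge1$ for all $n$.

Suppose next that $q(t)<0$ for some $t\in E$, which forces $r\ge2$. We construct a fixed point of $\sum_m\delta_mT_m$ outside $F$. In $\mathbb R^r$, with standard basis $e_1,\dots,e_r$, put

$$y_m=\Big(1+\frac{\epsilon^2}2\big[q(t)-(2-\ell_m)t_m^2\big]\Big)e_1+\epsilon t_me_2,\qquad x=\sum_m\delta_my_m=e_1.$$

Expansion at $\epsilon=0$ gives

$$\ell_m\|x\|\|y_m\|-(\ell_m-1)\langle x,y_m\rangle-\|y_m\|^2=-\frac{\epsilon^2}2q(t)+O(\epsilon^4).$$

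Fix $\epsilon>0$ so small that all these numbers are positive. Perturb the $y_m$ slightly to make them linearly independent, keeping the definition $x=\sum_m\delta_my_m$. For some $\varrho\in(0,1)$ close to $1$ we still have

$$\varrho\ell_m\|x\|\|y_m\|-(\ell_m-1)\langle x,y_m\rangle-\|y_m\|^2>0,\qquad1\le m\le r.\tag{2.13}$$

Let $C$ be the simplex with vertices $0,y_1,\dots,y_r$. Choose orthogonal matrices $O_m$ with $O_mx=\|x\|y_m/\|y_m\|$. For $\Lambda>0$, let $f_m$ be the vector with $\langle f_m,y_m\rangle=0$ and $\langle f_m,y_j\rangle=\Lambda$ for $j\ne m$. Define

$$A_mv=\ell_m(v-\varrho O_mv)+f_m.$$

The mapping $A_m$ is strongly monotone. Since $I-A_m/\ell_m$ is nonexpansive, $I-A_m$ is a $k_m$-strict pseudocontraction. As $\langle f_m,v\rangle\ge0$ on $C$, the origin solves each variational inequality, and so $F=\{0\}$.

Put $\nu_m=x-A_mx-y_m$. Then $\langle\nu_m,y_m\rangle$ is the left side of (2.13). For $j\ne m$, the number $\langle\nu_m,y_m-y_j\rangle$ is $\Lambda$ plus a term independent of $\Lambda$. For large $\Lambda$ we therefore have $\langle\nu_m,y_m-v\rangle\ge0$ at every vertex $v$ of $C$. This means that $P_C(x-A_mx)=y_m$. With $u=x_1=x$, the sequence ($\Upsilon$) is constant and equal to $x\ne0$. ∎

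The convergence of the weights in (d) cannot be replaced by a positive lower bound. For two equal constants $\ell$, the next example applies to every $\gamma$ with $2-\ell<\gamma<1/\ell$.

**Proposition 2.3.** *Let $r=2$, $\ell_1=\ell_2=\ell>1$, and $\gamma_n=\gamma\in(0,1)$ with $\gamma>2-\ell$. In $H=C=\mathbb R^2$ there are linear $(1-1/\ell)$-strict pseudocontractions $S_1,S_2$, indicator functions $\varphi_1,\varphi_2$ of lines through $0$, positive weights of period two, and parameters satisfying (a) and (c), for which ($\Upsilon$) has an unbounded orbit.*

**Proof.** Let $O$ be the rotation through an angle $\phi$. Put $S_1=(1-\ell)I+\ell O$, and let $P$ be the projection onto the line $\mathbb ROe_1$. Then $PS_1e_1=(\ell-(\ell-1)\cos\phi)Oe_1$. For $M=(1-\gamma)I+\gamma PS_1$ we find, as $\phi\to0$,

$$\|Me_1\|^2=1+\gamma(\gamma+\ell-2)\phi^2+O(\phi^4),\qquad\det M\to1-\gamma.$$

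Fix $\phi$ with $\varrho:=\|Me_1\|>1$ and $|\det M|<1$. Let $J$ be a reflection with $JMe_1=\varrho e_1$. The other eigenvalue of $JM$ has modulus less than $1$. In the corresponding eigencoordinates $(a,b)$, every matrix close enough to $JM$ preserves the cone $|b|\le|a|$ and, on it, multiplies $|a|$ by at least $(1+\varrho)/2$.

Take $S_2=JS_1J$, and use the lines $\mathbb ROe_1$ and $\mathbb RJOe_1$. Let the weights be $(1-\epsilon,\epsilon)$ for odd $n$ and $(\epsilon,1-\epsilon)$ for even $n$. Let $\alpha_n=\epsilon/n$, $u=0$ and $x_1=e_1$. The vectors $\zeta_n=J^{n-1}x_n$ satisfy

$$\zeta_{n+1}=J\big((1-\epsilon)M+\epsilon JMJ-\alpha_nI\big)\zeta_n.$$

For small $\epsilon>0$ all these matrices are close to $JM$, so $\|x_n\|\to\infty$. ∎

For classical variational inequalities, Theorem 2.1 and Lemma 1.3 give the following.

**Corollary 2.4.** *Let $A_m:C\to H$ be $\kappa_m$-cocoercive, with $F=\bigcap_mVI(C,A_m)\ne\emptyset$, and let $0<\lambda_m<4\kappa_m$. Assume that the positive parameters satisfy (a), (c), (d) and*

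$$0<\liminf\gamma_n\le\limsup\gamma_n<\Big(\sum_m\delta_m\max\Big\{1,\frac{\lambda_m}{2\kappa_m}\Big\}\Big)^{-1}.$$

*Then, for $u,x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\sum_m\delta_{(m,n)}P_C(x_n-\lambda_mA_mx_n)$$

*converges strongly to $P_Fu$. If the weights are constant, $\lambda_m=4\kappa_m$ is also allowed.*

For one inequality, condition (e) is automatic. In terms of the constants used in [4], this has the following consequence.

**Corollary 2.5.** *Let $A:C\to H$ be relaxed $(\eta,\rho)$-cocoercive and $\mu$-Lipschitz, and let $B:C\to H$ be $\widehat\mu$-Lipschitz. Suppose that $F=GVI(C,B,A)\ne\emptyset$ and $\sigma:=1-\tau\widehat\mu+\lambda(\rho-\eta\mu^2)>0$. Let $\Lambda>0$ be a Lipschitz constant of $I-\tau B+\lambda A$. Assume that $\alpha_n,\beta_n,\gamma_n$ are positive with sum one, that (c) holds, and that*

$$0<\liminf\gamma_n\le\limsup\gamma_n<\min\{1,2\sigma/\Lambda^2\}.$$

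*Then, for $u,x_1\in C$, the sequence $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nP_C(\tau Bx_n-\lambda Ax_n)$ converges strongly to $P_Fu$.*

**Proof.** The mapping $G=I-\tau B+\lambda A$ is $\sigma$-strongly monotone and $\Lambda$-Lipschitz. It therefore satisfies (1.1) with $\ell=\max\{1,\Lambda^2/(2\sigma)\}$, and Theorem 2.1 applies. ∎

When $B=I$ and $\tau=1$, [4, Corollary 2.4] requires $\lambda\le2(\rho-\eta\mu^2)/\mu^2$. With the other hypotheses unchanged, it is now enough that $\lambda\limsup\gamma_n$ be smaller than this number.

The same Lyapunov function treats the forward–backward method without an anchor. When the backward step is a proximal mapping, it removes the restriction $\lambda<4\kappa$ of Theorem LPG.

**Corollary 2.6.** *Let $A:H\to H$ be $\kappa$-cocoercive, let $\varphi$ be proper, convex and lower semicontinuous, and suppose that $A+\partial\varphi$ has a zero. Let $\lambda\ge2\kappa$, and let $\gamma_n\in(0,1)$ satisfy $0<\liminf\gamma_n\le\limsup\gamma_n<2\kappa/\lambda$. Then, for every $x_1\in H$, the sequence*

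$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n\operatorname{prox}_{\lambda\varphi}(x_n-\lambda Ax_n)$$

*converges weakly to a zero of $A+\partial\varphi$.*

**Proof.** Take $r=1$ and $L=\ell_1=\lambda/(2\kappa)$. Steps 1–3 of the proof of Theorem 2.1 remain valid with any zero $p$ placed at the origin. Now $z_{n+1}=z_n^+$. By (2.5) and (2.9), $V_n$ converges, $\{x_n\}$ is bounded and $D_n\to0$. Then (2.7) and (2.9) give $V_n-L\|x_n-p\|^2\to0$, so $\|x_n-p\|$ converges. The conclusion follows from (2.10) and Lemma 1.2. ∎

**Remark 2.7.** The necessity in Theorem 2.2 refers to the whole class of strict pseudocontractions with the given constants. Narrower classes, for example several mappings with prescribed strong monotonicity and Lipschitz constants, may admit a larger range. We also leave open the case in which $q$ is nonnegative but singular on $E$ and the weights converge without being constant.

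## Abbreviation

CFP: convex feasibility problem.
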